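# Sharp rates between discrete and continuous state constraints under Lie bracket conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study the gap in optimal value that arises when a smooth state constraint is imposed only at the nodes of a freely chosen partition with $n$ intervals. The data are Lipschitz, the control set is compact, and the system can move in both directions along vector fields whose Lie brackets of length at most $r$ are transversal to the boundary. For $r=2$, we prove that the worst-case gap has exact order $n^{-1/2}$. For control-affine dynamics and a running cost strongly convex in the control, the exact order is $n^{-2/3}$. Every exponent in $[1/2,1)$, respectively $[2/3,2)$, occurs for Brockett's integrator in a half-space of $\mathbb R^3$. For $r=3$, the gap can tend to zero arbitrarily slowly with a strongly convex cost, and it can equal one for every partition with a nonconvex cost. The examples satisfy the hypotheses of S. Yang's near-optimality theorem, except that a half-space of $\mathbb R^3$ replaces the half-line.

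**MSC2010**: 49M25, 49K40, 93B27.

## 1 Introduction

State constraints are usually enforced at finitely many times in computations, so one needs to know how much of the original problem is lost. Let the state and the cost be given by
$$
\dot X(t)=b(X(t),u(t)),\qquad X(0)=\xi_0, \tag{1.1}
$$
$$
J(u)=\int_0^T f(X(t),u(t))\,dt+\Psi(X(T)). \tag{1.2}
$$
Write $V$ for the infimum of $J$ subject to $X(t)\in\mathbb S$ for all $t$. For a partition $\pi=\{0=t_0<\dots<t_n=T\}$, write $V_\pi$ for the infimum subject only to $X(t_i)\in\mathbb S$. The smallest gap attainable with $n$ intervals is
$$
\Delta_n=\inf_{\pi}\,(V-V_\pi).
$$

Yang [13, Theorem 3.5] obtained $\Delta_n\to0$ for a scalar state and $\mathbb S=[0,\infty)$, and gave the error bound $C/n$ in a linear quadratic example. The restriction to one dimension is attributed there to the technique of proof. The boundary hypothesis in [13] is weaker than the usual inward pointing condition: it holds whenever the state can be kept at rest. Driftless nonholonomic systems satisfy it automatically, so they are a natural test of how far the result extends.

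We show that the answer depends on the length $r$ of the Lie brackets needed to cross the boundary. Under Assumptions 2.1 and 2.2 below, the worst behaviour of $\Delta_n$ is as follows.

| | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|
| General cost | $n^{-1}$ | $n^{-1/2}$ | need not tend to $0$ |
| Strongly convex case (Assumption 2.3) | $n^{-2}$ | $n^{-2/3}$ | arbitrarily slow |

Each lower bound comes from one fixed problem and holds for all partitions. The first column is included for comparison. The main result is Theorem 4.2. It determines the exact order of $\Delta_n$ for a family of bilinear systems with $r=2$, where the exponent varies continuously with one coefficient. For $r=3$, polynomial data can already give the exact order $1/\log n$.

Several earlier works are close to this study. Under Soner's inward pointing condition [11], a trajectory that violates the constraint by $\delta$ lies within $O(\delta)$ of a feasible one [2, 7], which leads to the rate $n^{-1}$. Colombo, Khalil and Rampazzo [4] obtained the distance $O(\sqrt\delta)$ under a bracket condition and a curvature-type assumption; see also [14]. Such an estimate gives the upper bound $n^{-1/2}$. We use it only as a tool, and prove the version we need in Appendix A.

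Distance estimates do not give lower bounds for $\Delta_n$, because the partition is free and the trajectory must return to $\mathbb S$ at each node. Nor does the exponent $2/3$ follow by setting $\delta=1/n$ or $\delta=1/n^2$. For rates in nondegenerate problems, see Dontchev and Hager [5] on the Euler scheme and Still [12] on semi-infinite programs. To our knowledge, the lower bounds on the rate for $r=2,3$ and the upper bound $n^{-2/3}$ are new.

Some ideas in the proofs come from elsewhere. Averaging a control over a partition is standard; see, for example, [3]. Step 1 of Lemma 4.1 adapts the argument of Liu and Sussmann [9] for the minimality of abnormal curves. Smooth domains are known to behave differently in step two and step three [8, 10], and the domains of Section 5 are cusps of the kind behind that difference. Our nonconvergence example is related to the relaxation gaps for controllable systems in [1].

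Section 2 lists the assumptions, and Section 3 proves the upper bounds. Sections 4 and 5 construct the examples for $r=2$ and $r=3$.

## 2 Optimal control problem

Controls are measurable functions with values in a compact set $U\subset\mathbb R^d$. The constraint set is
$$
\mathbb S=\{\xi\in\mathbb R^m:\phi(\xi)\ge0\},\qquad \phi\in C^2(\mathbb R^m),\qquad \xi_0\in\mathbb S .
$$
For $\delta\ge 0$, let $V^\delta$ be the infimum of $J$ subject to $\phi(X(t))\ge-\delta$ on $[0,T]$.

**Assumption 2.1.** The functions $b,f,\Psi$ are continuous. Uniformly in $u$, the function $b$ is Lipschitz in the state, and $f,\Psi$ are locally Lipschitz in the state.

The closure $R$ of the set of states visited by solutions of (1.1) on $[0,T]$ is then compact. Put $\Gamma=R\cap\{\phi=0\}$. For a vector field $G$, write $G\phi=\nabla\phi\cdot G$.

**Assumption 2.2 (bracket length $r$).** There are smooth vector fields $g_1,\dots,g_\ell$ on $\mathbb R^m$ such that

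1. $\sum_i\lambda_ig_i(\xi)\in b(\xi,U)$ for all $\xi$ and all $|\lambda|\le1$;
2. at each $\xi\in\Gamma$, some Lie bracket $G$ of these fields, of length at most $r$, satisfies $G\phi(\xi)\ne0$.

The fields $g_i$ count as brackets of length one. Part 1 makes the constant trajectory feasible, so $V$ is finite. The next assumption is in force only where it is mentioned.

**Assumption 2.3.** The set $U$ is convex, and $b(\xi,u)=b_0(\xi)+B(\xi)u$ with $b_0,B$ Lipschitz. Moreover, $f$ is $C^2$ and $f_{uu}\ge2\kappa I$ for some $\kappa>0$.

Positive constants $c,C$ may depend on the problem, but not on $n$, $\pi$, $\delta$ or the control. We write $a_n\asymp b_n$ if $cb_n\le a_n\le Cb_n$ for all large $n$. The norm of $L^q(0,T)$ is $\|\cdot\|_q$.

## 3 The gap between discrete and continuous state constraints

### 3.1 Averaging the control

On a partition of mesh $h$, a violation much larger than $h^2$ requires the control to oscillate between nodes. A strongly convex cost charges for this oscillation. The next lemma compares the two effects.

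**Lemma 3.1.** *Let Assumptions 2.1 and 2.3 hold. Let $\pi$ have mesh $h$, and let $(u,X)$ satisfy the constraints at its nodes. Let $\hat u$ be the average of $u$ on each interval of $\pi$, let $\hat X$ be its trajectory, and put $\varepsilon=\|u-\hat u\|_2$. Then*
$$
\phi(\hat X(t))\ge-C(h\varepsilon+h^2)\quad(0\le t\le T),\qquad |X(T)-\hat X(T)|\le Ch\varepsilon,
$$
$$
J(\hat u)\le J(u)+Ch\varepsilon-\kappa\varepsilon^2 .
$$

**Proof**: The function $W(t)=\int_0^t(u-\hat u)\,ds$ vanishes at the nodes, so $\|W\|_1\le h\|u-\hat u\|_1\le Ch\varepsilon$. Integration by parts gives
$$
X(t)-\hat X(t)=B(X(t))W(t)-\int_0^t\Big(\frac{d}{ds}B(X(s))\Big)W(s)\,ds+\int_0^t\big[b(X,\hat u)-b(\hat X,\hat u)\big]ds .
$$
By Gronwall's inequality, $|X(t)-\hat X(t)|\le C|W(t)|+Ch\varepsilon$. Hence
$$
\max_i|X(t_i)-\hat X(t_i)|+\|X-\hat X\|_1\le Ch\varepsilon. \tag{3.1}
$$
On each interval $\hat u$ is constant, so $\phi(\hat X(\cdot))$ has a Lipschitz derivative there, with a uniform constant. It therefore differs from its linear interpolant by at most $Ch^2$. With (3.1), this proves the first two estimates.

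Strong convexity gives
$$
f(X,u)\ge f(X,\hat u)+f_u(X,\hat u)\cdot\dot W+\kappa|u-\hat u|^2 .
$$
After integration by parts on each interval, the integral of the middle term is at most $C\|W\|_1$ in absolute value. By (3.1), replacing $X$ by $\hat X$ in $\int f(X,\hat u)\,dt+\Psi(X(T))$ changes this quantity by at most $Ch\varepsilon$. The last estimate follows. $\Box$

### 3.2 Rate of the near-optimal problem

**Lemma 3.2.** *Let Assumption 2.1 hold. Suppose that $V$ is finite and $V-V^\delta\le C\delta^\theta$ for all small $\delta>0$, where $0<\theta\le1$. Then every partition of mesh $h$ satisfies $V-V_\pi\le Ch^\theta$. If Assumption 2.3 also holds, then*
$$
V-V_\pi\le Ch^{2\theta/(2-\theta)} .
$$

**Proof**: Since $J$ is bounded, we may assume that $h$ is small. Let $(u,X)$ satisfy the constraints at the nodes. Then $\phi(X)\ge-Ch$ on $[0,T]$, which gives the first claim.

Under Assumption 2.3, apply the hypothesis to the control $\hat u$ of Lemma 3.1. As $\varepsilon$ is bounded,
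$$
V\le J(\hat u)+C(h\varepsilon+h^2)^\theta\le J(u)+C(h\varepsilon)^\theta-\kappa\varepsilon^2+Ch^{2\theta}.
$$
Young's inequality gives $C(h\varepsilon)^\theta-\kappa\varepsilon^2\le C'h^{2\theta/(2-\theta)}$. Since $2\theta\ge2\theta/(2-\theta)$, taking the infimum over $u$ proves the second claim. $\Box$

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold with $r\in\{1,2\}$. Every partition of mesh $h$ satisfies*
$$
0\le V-V_\pi\le Ch^{1/r}.
$$
*If Assumption 2.3 also holds, then $V-V_\pi\le Ch^2$ for $r=1$, and $V-V_\pi\le Ch^{2/3}$ for $r=2$.*

**Proof**: By Theorem A.2, Lemma 3.2 applies with $\theta=1/r$. $\Box$

**Remark 3.4.** For $r=1$, a scalar example shows sharpness. Take $\dot X=u\in[-1,1]$, $X(0)=0$, $\mathbb S=[0,\infty)$, $T=1$ and $\Psi=0$. For $0\le\varepsilon\le1$, the trajectory $X(t)=-\varepsilon\operatorname{dist}(t,\pi)$ satisfies the discrete constraints, and $\int_0^1X\,dt\le-\varepsilon/(4n)$. Both $f=X$ and $f=X+u^2/2$ have $V=0$. Taking $\varepsilon=1$ and $\varepsilon=1/(4n)$ gives $\Delta_n\ge1/(4n)$ and $\Delta_n\ge1/(32n^2)$, respectively.

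## 4 Brockett problem

Fix $p>0$ and $T=1$. For the state $X=(x,y,w)$, consider
$$
\dot x=u_1,\qquad \dot y=u_2,\qquad \dot w=-(p+1)\,y\,u_1-x\,u_2,\qquad X(0)=(1,0,0), \tag{4.1}
$$
with $\mathbb S=\{w\ge0\}$. Up to a quadratic change of coordinates, this is Brockett's integrator. The fields $g_1=\partial_x-(p+1)y\,\partial_w$ and $g_2=\partial_y-x\,\partial_w$ satisfy $[g_1,g_2]=p\,\partial_w$.

The terminal cost is $\Psi=x-\mu w$, where $\mu>0$. We treat two cases together, using an index $k$:

- **Case I:** $k=2$, $\ U=[-1,1]^2$, $\ f=0$, $\ 0<p\le2$.
- **Case II:** $k=3$, $\ U=[-2,2]^2$, $\ f=\frac12|u|^2$, $\ 0<p\le3$.

Assumptions 2.1 and 2.2 hold with $r=2$, and Case II also satisfies Assumption 2.3.

Let $\bar u\equiv(-1,0)$, with trajectory $\bar X(t)=(1-t,0,0)$. For an arbitrary control, set $v=1+u_1$ and
$$
D=\int_0^1v\,dt\quad\text{in Case I},\qquad D=\frac12\int_0^1(v^2+u_2^2)\,dt\quad\text{in Case II}.
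$$
Since $x(t)=1-t+\int_0^tv\,ds$, both cases give
$$
J(u)-J(\bar u)=D-\mu w(1). \tag{4.2}
$$
For $0<\sigma\le1$, we also have
$$
\|v\|_2^2\le2D,\qquad \|u_2\|_1\|v\|_1\le D,\qquad \sigma\int_{1-\sigma}^1|u_2|\,dt\le\sigma^k+D. \tag{4.3}
$$
In Case I these follow from $0\le v\le2$ and $|u_2|\le1$. In Case II they follow from the Cauchy–Schwarz and Young inequalities.

Finally, put $z=(w+xy)/p$. Then $z(0)=0$ and
$$
\dot z=-yu_1,\qquad \frac{d}{dt}(x^pz)=x^{p-1}w\,u_1\quad\text{while }x>0. \tag{4.4}
$$
In particular, whatever $u_2$ is,
$$
u_1\equiv-1\quad\Longrightarrow\quad\int_0^1(1-t)^{p-1}w(t)\,dt=0. \tag{4.5}
$$

This identity explains the construction. Under the continuous constraint it forces $w\equiv0$. Under discrete constraints, small negative values of $w$ between the nodes can balance much larger positive values near $t=1$, which the cost rewards. We first bound the gain available from any choice of $u_1$.

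**Lemma 4.1.** *Let $\theta=k/(p+k)$. In both cases there is $C_0=C_0(p)$ such that, for all $\delta\ge0$, every trajectory with $w\ge-\delta$ on $[0,1]$ satisfies*
$$
w(1)\le C_0\,(D+\delta^\theta).
$$

**Proof**: Constants in this proof depend only on $p$. We may assume $\delta>0$, since the case $\delta=0$ follows by taking a limit. Put $\sigma=3(D+\delta^\theta)^{1/k}$. We must prove $w(1)\le C\sigma^k$.

The state and its derivative are uniformly bounded, so we may assume $\sigma\le1$. Then
$$
D\le\sigma^k,\qquad\delta\le\sigma^{p+k},\qquad\|v\|_1\le\sqrt{2D}\le\sigma/2 .
$$
With $\tau=1-\sigma$, it follows that
$$
\tfrac12(1-t)\le x(t)\le\tfrac32(1-t),\qquad0\le t\le\tau. \tag{4.6}
$$

**Step 1**: We show that $z(\tau)\le C\sigma^k$. On $[0,\tau]$, let $\psi=x^{p-1}\max(w,0)$. By (4.6) and $\max(p,2)\le k$,
$$
|\dot\psi|\le Cx^{p-2}\le Cx^{p-k}\le C\sigma^{p-k}=:L\quad\text{a.e.}
$$
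Let $M=\max_{[0,\tau]}\psi$. The function $\psi$ is nonnegative and rises from $\psi(0)=0$ to $M$ with slope at most $L$. Hence $\int_0^\tau\psi\,dt\ge M^2/(2L)$.

Since $2u_1=v^2-1-u_1^2\le v^2-1$, the first inequality in (4.3) gives
$$
\int_0^\tau\psi u_1\,dt\le MD-\frac{M^2}{4L}\le LD^2\le C\sigma^{p+k}.
$$
The negative part of $w$ contributes at most $2\delta\int_0^\tau x^{p-1}dt\le C\delta$ to $\int_0^\tau x^{p-1}wu_1\,dt$. Here we used (4.6) and $p>0$. By (4.4), we obtain $x(\tau)^pz(\tau)\le C\sigma^{p+k}$. As $x(\tau)\ge\sigma/2$, the claim follows.

**Step 2**: We have $x(\tau)y(\tau)=pz(\tau)-w(\tau)\le C\sigma^k$, and therefore $\sigma y(\tau)\le C\sigma^k$. Using $\dot z=y-yv$, $|y|\le\|u_2\|_1$ and (4.3), we get
$$
z(1)\le z(\tau)+\sigma y(\tau)+\sigma\int_\tau^1|u_2|\,dt+\|u_2\|_1\|v\|_1\le C\sigma^k .
$$
Finally, $w(1)=pz(1)-x(1)y(1)$, and $|x(1)y(1)|\le\|v\|_1\|u_2\|_1\le\sigma^k$. $\Box$

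**Theorem 4.2.** *Let $0<\mu\le1/(2C_0)$. In both cases, $\bar u$ is the unique optimal control under the continuous constraint. Moreover,*
$$
\Delta_n\asymp n^{-2/(p+2)}\quad\text{in Case I},\qquad\Delta_n\asymp n^{-6/(2p+3)}\quad\text{in Case II},
$$
*and uniform partitions attain these orders. In particular, Case I with $p=2$ and Case II with $p=3$ show that the rates $n^{-1/2}$ and $n^{-2/3}$ cannot be improved by any choice of nodes.*

**Proof**: **Step 1**: We begin with optimality and the upper bounds. By (4.2) and Lemma 4.1, every trajectory with $w\ge-\delta$ satisfies
$$
J(u)-J(\bar u)\ge\tfrac12D-\tfrac12\delta^\theta. \tag{4.7}
$$
Taking $\delta=0$ shows that $\bar u$ is optimal and that every optimal control has $D=0$, hence $u_1\equiv-1$. Then (4.5) gives $w\equiv0$, and (4.4) gives $z\equiv0$. Thus $y\equiv0$, which proves uniqueness.

Inequality (4.7) also gives $V-V^\delta\le\delta^\theta/2$. Apply Lemma 3.2 to the uniform partition. The resulting exponent is $\theta=2/(p+2)$ in Case I and $2\theta/(2-\theta)=6/(2p+3)$ in Case II.

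**Step 2**: Let $\pi$ be any partition with $n$ intervals. We construct a trajectory that satisfies the constraints at its nodes. Put
$$
\sigma=\tfrac12n^{-1/(p+2)}\quad\text{in Case I},\qquad\sigma=\tfrac12n^{-2/(2p+3)}\quad\text{in Case II},
$$
$$
\alpha=\gamma\sigma^{p+k},\qquad\varepsilon=2^{p+4}(p+1)\,n\alpha,
$$
where $\gamma>0$ will be chosen independently of $n$ and $\pi$. Take $u_1\equiv-1$, so that $x=1-t$ and $\dot z=y$. Take $u_2=\dot y$, where $y$ is the Lipschitz function
$$
y(t)=\begin{cases}
\varepsilon\operatorname{dist}\big(t,\pi\cup\{\tfrac12\}\big),&0\le t\le\tfrac12,\\[2pt]
p\alpha\big((1-t)^{-p-1}-2^{p+1}\big),&\tfrac12\le t\le1-\sigma,\\[2pt]
p\alpha\big(\sigma^{-p-1}-2^{p+1}\big),&1-\sigma\le t\le1 .
\end{cases}
$$
We have $\varepsilon=C\gamma$ in Case I and $\varepsilon=C\gamma\sigma^{3/2}$ in Case II. On the middle interval,
$$
0\le u_2=p(p+1)\alpha x^{-p-2}\le C\gamma\sigma^{k-2}.
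$$
The control therefore takes values in $U$ if $\gamma$ is small.

Since $y\ge0$, the function $z$ is nonnegative and nondecreasing. At each node in $[0,\frac12]$ we have $y=0$, so $w=pz\ge0$.

The nodes divide $[0,\frac12]$ into at most $n$ intervals, of lengths $l_i$. By the Cauchy–Schwarz inequality,
$$
z(\tfrac12)=\frac\varepsilon4\sum_il_i^2\ge\frac{\varepsilon}{16n}=2^p(p+1)\alpha .
$$
On $[\frac12,1-\sigma]$ it follows that
$$
z=z(\tfrac12)+\alpha(x^{-p}-2^p)-2^{p+1}p\alpha(\tfrac12-x)\ge\alpha x^{-p}.
$$
As $xy\le p\alpha x^{-p}$, we get $w=pz-xy\ge0$ throughout this interval. On $[1-\sigma,1]$ we have $\dot w=(p+1)y\ge0$. All the discrete constraints are thus satisfied.

**Step 3**: For this trajectory,
$$
w(1)=pz(1)\ge pz(1-\sigma)\ge p\alpha\sigma^{-p}=p\gamma\sigma^k .
$$
In Case I we have $D=0$. In Case II,
$$
D=\tfrac12\|u_2\|_2^2\le\tfrac14\varepsilon^2+C\alpha^2\sigma^{-2p-3}\le C\gamma^2\sigma^3 .
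$$
By (4.2), in both cases $V-V_\pi\ge(\mu p\gamma-C\gamma^2)\sigma^k$. Fixing $\gamma$ small gives $V-V_\pi\ge c\sigma^k$ for every $\pi$, which is the required lower bound. $\Box$

The optimal solutions also converge slowly. Optimal pairs of the discrete problems exist by weak compactness and lower semicontinuity.

**Corollary 4.3.** *In the setting of Theorem 4.2, let $(u^n,X^n)$ be optimal for a partition with $n$ intervals.*

1. *In Case I, every partition gives $|X^n(1)-\bar X(1)|\ge cn^{-2/(p+2)}$.*
2. *In Case II, uniform partitions give $\|u^n-\bar u\|_2\asymp n^{-3/(2p+3)}$. For $p=3$, this order is $n^{-1/3}$.*

**Proof**: Part 1 follows from Theorem 4.2, because $f=0$ and $\Psi$ is linear.

For part 2, put $h=1/n$, $\beta=2\theta/(2-\theta)$ and $D=\frac12\|u^n-\bar u\|_2^2$. Averaging over the partition is an orthogonal projection that fixes $\bar u$. Hence it does not increase $D$, and $\varepsilon^2\le2D$ in Lemma 3.1. Lemmas 3.1 and 4.1 now give
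$$
\mu w^n(1)\le\tfrac12D+C(h\sqrt D+h^2)^\theta .
$$
By (4.2) and Theorem 4.2, we also have $D-\mu w^n(1)\le-ch^\beta$. Since $2\theta>\beta$, for small $h$ these inequalities imply
$$
D+h^\beta\le Ch^\theta D^{\theta/2}.
$$
The first term on the left gives $D\le Ch^\beta$. The second gives $D\ge ch^\beta$, because $\beta-\theta=\beta\theta/2$. $\Box$

**Remark 4.4.** In Case II, the optimal control is constant and lies in the interior of $U$. By (4.7), feasible controls satisfy the quadratic growth condition $J(u)-V\ge\frac14\|u-\bar u\|_2^2$. These properties therefore do not restore the rate $n^{-2}$. The loss comes from the relation (4.5) along the boundary arc. The examples determine the worst case; we do not claim that this behaviour is generic.

## 5 Martinet problem

Let $a\in C^\infty(\mathbb R)$ be positive and nondecreasing on $(0,\infty)$. With $T=1$ and $U=[-1,1]^2$, consider
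$$
\dot x=u_1,\qquad\dot y=u_2,\qquad\dot z=-y^2u_1,\qquad(x,y,z)(0)=(1,0,0), \tag{5.1}
$$
under the constraint
$$
w:=z-a(x)y^2\ge0. \tag{5.2}
$$
In the global coordinates $(x,y,w)$, the constraint set is again a half-space. For $g_1=\partial_x-y^2\partial_z$ and $g_2=\partial_y$, we have $[g_2,[g_2,g_1]]=-2\partial_z$. Thus Assumption 2.2 holds with $r=3$. The Lipschitz requirements hold after a cutoff that changes no trajectory; see Remark 5.4.

We use two costs:
$$
J_1(u)=\int_0^1(1-u_2^2)\,dt,\qquad J_2(u)=\frac12\int_0^1|u|^2dt+x(1)-y(1).
$$
The second has a strongly convex running cost, and
$$
J_2(u)=\frac12+\frac12\int_0^1\big((1+u_1)^2+u_2^2\big)dt-y(1). \tag{5.3}
$$

**Lemma 5.1.** *If $\delta\ge0$ and $w\ge-\delta$ on $[0,1]$, then*
$$
a(1-t)\,y(t)^2\le\delta\exp\Big(\int_0^t\frac{ds}{a(1-s)}\Big),\qquad0\le t<1. \tag{5.4}
$$
*Consequently $V=1$ for $J_1$. For $J_2$, we have $V=\frac12$ and $\Delta_n\to0$.*

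**Proof**: Since $x(t)\ge1-t$, we have $a(1-t)y^2\le z+\delta$. Also $\dot z\le y^2$. Gronwall's inequality for $z+\delta$ gives (5.4).

For $\delta=0$, this forces $y\equiv0$. The control $(-1,0)$ is feasible, so the values of $V$ follow.

On uniform partitions we may take $\delta=C/n$. For fixed $\sigma\in(0,1)$, (5.4) gives $y(1)\le\sigma+|y(1-\sigma)|\le\sigma+o(1)$, uniformly over the trajectories satisfying the discrete constraints. Since $J_2\ge\frac12-y(1)$ and $\sigma$ is arbitrary, $\Delta_n\to0$. $\Box$

**Lemma 5.2.** *Let $n\ge8$ and $0<\sigma\le\frac12$, and suppose that $16\,a(\sigma)\log n\le\sigma$. Then, for the cost $J_2$,*
$$
\Delta_n\ge\tfrac14(\sigma-n^{-2}).
$$

**Proof**: Fix a partition $\pi$ with $n$ intervals, and take $u_1\equiv-1$. Set
$$
y(t)=n^{-1}\operatorname{dist}\big(t,\pi\cup\{\tfrac12\}\big)\ \text{ on }[0,\tfrac12],\qquad y(t)=0\ \text{ on }[\tfrac12,1-\sigma].
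$$
At the nodes in $[0,1-\sigma]$ we have $w=z\ge0$. If $l_i$ are the lengths of the intervals into which $\pi$ divides $[0,\frac12]$, then
$$
z(1-\sigma)=\frac1{12n^2}\sum_il_i^3\ge\frac1{96n^4}.
$$

Put $A=\sigma/(16\log n)$ and $\eta=A/(10n^2)$. On $[1-\sigma,1]$, continue $y$ by
$$
\dot y=u_2=\min\Big\{1,\frac{\max(y,\eta)}{2A}\Big\}.
$$
Here $a(x)\le A$, so $w\ge z-Ay^2$. While $y\le\eta$, the last expression is positive, since $A\eta^2\le1/(100n^4)$. Afterwards its derivative is $y(y-2A\dot y)\ge0$. Hence all the discrete constraints hold.

The function $y$ takes time $2A$ to reach $\eta$, and a further time $2A\log(20n^2)$ to reach $2A$. The total is at most $8A\log n=\sigma/2$. Thus $u_2=1$ on $[1-\sigma/2,1]$, while $0\le u_2\le1$ on $[1-\sigma,1]$. By (5.3),
$$
J_2(u)-V=\int_0^1\big(\tfrac12u_2^2-u_2\big)dt\le\frac1{4n^2}-\frac\sigma4 .\qquad\Box
$$

**Theorem 5.3.** *For the problem (5.1)–(5.2), the following hold.*

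1. *With $a\equiv1$ and the cost $J_1$, we have $V-V_\pi=1$ for every partition.*
2. *With $a(x)=x^2$ and the cost $J_2$, we have $\Delta_n\asymp1/\log n$.*
3. *For every positive sequence $\rho_n\to0$, there is a function $a$ as above such that, with the cost $J_2$, we have $\Delta_n\to0$ and $\Delta_n\ge\rho_n$ for all large $n$.*

**Proof**: For part 1, take $u_1\equiv0$ and $y(t)=\operatorname{dist}(t,\pi)$. Then $w=0$ at every node and $J_1=0$. Thus $V_\pi=0$, whereas $V=1$.

For part 2, Lemma 5.2 with $\sigma=1/(16\log n)$ gives the lower bound. For the upper bound, use the uniform partition. Applying (5.4) with $\delta=C/n$ and $1-t=2/\log n$, we find
$$
y(1)\le\frac2{\log n}+Cn^{-1/4}\log n .
$$
By (5.3), $V-V_\pi\le C/\log n$.

For part 3, put $\sigma_n=4\rho_n+n^{-2}$. Let $\chi(s)=e^{-1/s}$ for $s>0$ and $\chi(s)=0$ otherwise. Define
$$
a(x)=\sum_{j\ge1}2^{-j}c_j\,\chi(x-1/j),\qquad c_j=\min\Big(\{1\}\cup\Big\{\frac{\sigma_n}{16\log n}:n\ge8,\ \sigma_n>\frac1j\Big\}\Big).
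$$
Each minimum is over a finite set, so $c_j>0$. Every derivative of $\chi$ is bounded, so $a$ is smooth. It is positive and nondecreasing on $(0,\infty)$, and $a(\sigma_n)\le\sigma_n/(16\log n)$ for $n\ge8$. Lemmas 5.1 and 5.2 give the conclusion. $\Box$

**Remark 5.4.** We compare the examples of Sections 4 and 5 with the hypotheses of [13]. Use the coordinates $(x,y,w)$, and regard $U$ as $U\times\{0\}\subset\mathbb R^3$. Multiply the third component of $b$ by a smooth, compactly supported function equal to one near $R$. This changes neither the trajectories nor the brackets on $R$.

The data $b,f,\Psi$ are then smooth and uniformly continuous, and $b$ is bounded and Lipschitz. Its first two components are $u_1,u_2$, so
$$
|u-u'|\le|b(\xi,u)-b(\xi,u')|\le C|u-u'| .
$$
The control $u=0$ keeps every boundary point at rest. Thus Assumptions 2.1–2.4 and 2.6 of [13] all hold. By Theorem 5.3, the near-optimality theorem of [13] does not extend to a half-space of $\mathbb R^3$. Even with Assumption 2.3 added, those hypotheses imply no rate of convergence.

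## Appendix A. The estimate for relaxed state constraints

We prove the estimate used in Theorem 3.3. It is of the same type as those in [4, 7, 11], and follows their method of inserting short inward motions.

We use Filippov's selection lemma [6]: if $b$ is continuous and $U$ is compact, then every absolutely continuous curve with $\dot X\in b(X,U)$ a.e. is generated by a measurable control.

**Lemma A.1.** *Let Assumptions 2.1 and 2.2 hold with $r\in\{1,2\}$. There are $\rho,C_1>0$ with the following property. If $\xi\in\mathbb S$, $\operatorname{dist}(\xi,\Gamma)<\rho$ and $0<\eta\le\rho$, then a trajectory contained in $\mathbb S$, of duration at most $C_1\eta^{1/r}$, joins $\xi$ to a point $\xi'$ with*
$$
|\xi'-\xi|\le C_1\eta,\qquad\phi(\xi')\ge\phi(\xi)+\eta .
$$

**Proof**: **Step 1**: By compactness, there are $c_0>0$ and a compact neighbourhood $N$ of $\Gamma$ such that each $\zeta\in N$ satisfies one of the following:

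- (a) $G\phi(\zeta)\ge2c_0$ for some $G\in\{\pm g_i\}$;
- (b) $r=2$ and $[G,H]\phi(\zeta)\ge2c_0$ for some $G,H\in\{\pm g_i\}$.

In case (a), a *move of size $s$* from $\zeta$ follows $G$ for time $s$.

In case (b), the pairs $(G,H)$, $(H,-G)$, $(-G,-H)$ and $(-H,G)$ have the same bracket. We may therefore assume $G\phi(\zeta)\ge0$ and $H\phi(\zeta)\ge0$. A move of size $s$ then follows $G,H,-G,-H$, each for time $\sqrt s$. It ends at $\zeta+s[G,H](\zeta)+O(s^{3/2})$. Each of its points has the form
$$
\zeta+\lambda_1G(\zeta)+\lambda_2H(\zeta)+O(s),\qquad0\le\lambda_1,\lambda_2\le\sqrt s .
$$

By Taylor's formula there are $M,s_*>0$, uniform on $N$, such that every move of size $s\le s_*$ lasts at most $4s^{1/r}$ and has the following properties. Along it, $\phi\ge\phi(\zeta)-Ms$. Its endpoint $\zeta'$ satisfies
$$
|\zeta'-\zeta|\le Ms,\qquad\phi(\zeta')\ge\phi(\zeta)+c_0s .
$$

**Step 2**: Suppose that $\phi(\xi)>0$. Put $q=1+c_0/M$ and
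$$
s_j=\frac{\eta}{c_0}\,q^{\,j-K},\qquad0\le j\le K,
$$
where $K$ is so large that $Ms_0\le\phi(\xi)$. Perform moves of sizes $s_0,\dots,s_K$ in succession. By induction, $\phi\ge Ms_j$ at the start of move $j$, since $Ms_j+c_0s_j=Ms_{j+1}$. Hence every move stays in $\mathbb S$.

The last move alone increases $\phi$ by at least $\eta$. Summing geometric series bounds the total displacement by $C_1\eta$ and the duration by $C_1\eta^{1/r}$, independently of $K$. For small $\rho$, all moves start in $N$ and have size at most $s_*$, so the construction is valid.

**Step 3**: Suppose that $\phi(\xi)=0$. Since $\nabla\phi\ne0$ on $N$, the point $\xi$ is a limit of points where $\phi>0$. Apply Step 2 at those points, and extend the resulting trajectories at rest to the common duration $C_1\eta^{1/r}$.

These trajectories solve $\dot X=\sum_i\lambda_i(t)g_i(X)$ with $|\lambda|\le1$. Along a subsequence, the trajectories converge uniformly and the coefficients converge weakly in $L^2$. The limit solves an equation of the same form and has the required properties. $\Box$

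**Theorem A.2.** *Under the assumptions of Lemma A.1, $V-V^\delta\le C\delta^{1/r}$ for all small $\delta>0$.*

**Proof**: Fix a ball containing the unit neighbourhood of $R$. On this ball, let $L$ bound $|\nabla\phi\cdot b|$ and the Lipschitz constants in the state of $b$, $\phi$ and $\nabla\phi\cdot b$. Choose $\nu>0$ such that $\xi\in R$ and $|\phi(\xi)|\le\nu$ imply $\operatorname{dist}(\xi,\Gamma)<\rho/2$. Divide $[0,T]$ into equal intervals $[\tau_j,\tau_{j+1}]$ of length $\tau$, where
$$
L\tau\le\nu/2,\qquad L\tau e^{L\tau}(C_1+1)\le1/4 .
$$
This division is independent of $\delta$.

Let $(u,X)$ satisfy $\phi(X)\ge-\delta$. We construct points $\xi_j\in\mathbb S$ with $|\xi_j-X(\tau_j)|\le K_j\delta$, starting from $\xi_0$ and $K_0=0$. Put
$$
\eta_j=\big(4+(2L+1)K_j\big)\delta,\qquad K_{j+1}=e^{L\tau}(C_1+1)\,\eta_j/\delta .
$$
The finitely many constants $K_j$ do not depend on $u$ or $\delta$. We take $\delta$ small in terms of them.

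If $\phi(X(\tau_j))>\nu$, set $\xi_j'=\xi_j$. Otherwise, obtain $\xi_j'$ from Lemma A.1 with $\xi=\xi_j$ and $\eta=\eta_j$. Let $Y$ solve the state equation on $[\tau_j,\tau_{j+1}]$ with control $u$ and initial point $\xi_j'$. Gronwall's inequality gives $|Y-X|\le K_{j+1}\delta$ on this interval.

In the first case, $\phi(Y)\ge\nu/2-LK_{j+1}\delta\ge0$. In the second case, the initial value of $\phi(Y)-\phi(X)$ is at least $\eta_j-LK_j\delta\ge\eta_j/2$. Over the interval this difference changes by at most $L\tau K_{j+1}\delta\le\eta_j/4$. Hence $\phi(Y)\ge\eta_j/4-\delta\ge0$. In both cases we continue with $\xi_{j+1}=Y(\tau_{j+1})$.

Concatenating all the pieces gives a trajectory in $\mathbb S$ of duration $T+T'$, where $0\le T'\le C\delta^{1/r}$. Its cost over that horizon differs from $J(u)$ by at most $C(\delta+T')$. Stopping it at time $T$ changes the cost by at most $CT'$. Therefore $V\le J(u)+C\delta^{1/r}$, and we take the infimum over $u$. $\Box$
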